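\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\EE}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\poly}{\mathrm{poly}}

\title{A Tight Trade-off between Samples and Joint Optimization in Reinforcement Learning with General Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sample-efficient algorithms for reinforcement learning with value classes of bounded eluder dimension come in two kinds. Those that fit one stage at a time assume that the class contains the Bellman backup of every bounded function. Those that assume only Bellman completeness optimize over all $H$ stages at once. We determine what is possible between these extremes. Give the learner an oracle for arbitrary empirical min--max problems over the classes of any set of stages that contains at most $\ell$ consecutive ones. With $A\ge4$ actions and eluder dimension $d\ge\poly(A,H)$, the cost of learning under Bellman completeness, in episodes plus oracle calls, is
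\[
\exp\Big(\Theta\Big(\min\Big\{\sqrt{H\log A\log d},\ \frac H\ell\log d\Big\}\Big)\Big)
\]
up to polynomial factors. Polynomial cost is therefore possible exactly when $\ell=\Omega(H)$. An oracle that optimizes jointly over all stages except every hundredth gives the same order of exponent as an oracle for a single stage. The upper bound comes from a recursion over blocks of stages. The lower bound comes from value functions whose Bellman inconsistency is invisible once a single stage is left out.
\end{abstract}

\section{Introduction}

In reinforcement learning (RL), an agent must find a good policy in an unknown Markov decision process (MDP) by interacting with it. When the states are too many to enumerate, the agent is given classes $\cF_1,\dots,\cF_H$ of candidate action-value functions, one for each stage. The aim is a sample size that depends on the complexity of these classes, which for nonlinear classes is commonly measured by the eluder dimension \citep{russo}.

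Two kinds of algorithms achieve this aim. The first runs value iteration with an exploration bonus \citep{wang,kong,agarwal,zhao}. Each of its optimization problems involves one class $\cF_h$. This line has produced MQL-UCB \citep{zhao}, which combines nearly optimal regret with Markov policies and few policy switches. Adding a bonus takes the value function out of the class, so these algorithms assume that $\cF_h$ contains the backup of \emph{every} bounded function. The second kind, represented by GOLF \citep{jin} and its low-switching variants \citep{xiong}, assumes only \emph{Bellman completeness}: $\cF_h$ contains the backups of the members of $\cF_{h+1}$. In exchange, it solves a min--max problem that couples all $H$ classes.

\citet{zhao} point to this exchange when they justify their stronger assumption. For linear classes it has turned out to be avoidable. Following progress on special cases \citep{gm,mro}, \citet{fan} gave a polynomial-time algorithm under linear Bellman completeness with bounded coefficients. For general classes, one would like to know whether some modest coupling of stages would do, such as a window of neighboring stages or a sparse set of stages spread over the episode.
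\begin{center}
\emph{How much joint optimization does efficient learning under Bellman completeness require?}
\end{center}
A weaker optimizer might also be compensated by more data, which leads to a second question.
\begin{center}
\emph{How many episodes does it cost to optimize over less than the whole episode?}
\end{center}

We answer both questions for learners that access the classes through an optimization oracle. The deciding parameter is the \emph{run length} $\ell$, the largest number of consecutive stages that occur in one query. Let
\begin{equation}\label{eq:Lambda}
\Lambda_\ell(d)=\min\Big\{\sqrt{H\log A\log d},\ \frac H\ell\log d\Big\},
\end{equation}
where $A$ is the number of actions and $d$ is the eluder dimension. Our contributions are as follows.
\begin{itemize}
\item We prove that a learner with run length $\ell$ needs either $e^{\Omega(\Lambda_\ell(d))}/d$ episodes or oracle cost $N^{1/4}$, where $N$ is the size of the classes and is exponentially large (Theorem~\ref{thm:lower}). The queries may have arbitrary min--max objectives, and they need not be local. A query may involve almost every stage from the first to the last, and the omitted stages may change from one query to the next.
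\item We give an algorithm that matches this exponent, up to a constant factor, for every $\ell$ (Theorem~\ref{thm:upper}). It has polynomial cost whenever $\ell$ is a constant fraction of $H$. It attains the first term of \eqref{eq:Lambda} with queries that involve one function at a time, and in that form it needs only realizability of $Q^*$.
\end{itemize}
Table~\ref{tab} places these results among earlier ones. Appendix~\ref{app:related} discusses related lower bounds and the sources of our techniques.

\begin{table}[t]
\centering\small
\caption{Cost of finding a near-optimal policy. All rows but the third concern classes of bounded eluder dimension. Results in the first row also use covering assumptions on the bonuses or on the state--action space. The last row omits polynomial factors.}\label{tab}
\medskip
\begin{tabular}{llcc}
\toprule
Result & Completeness & Run length & Cost\\
\midrule
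\citet{wang}; \citet{zhao} & all backups & $1$ & polynomial\\
\citet{jin}; \citet{xiong} & Bellman & $H$ & polynomial\\
\citet{fan} & Bellman, linear class & no oracle & polynomial\\
Theorems~\ref{thm:upper} and~\ref{thm:lower} & Bellman & any $\ell$ & $\exp(\Theta(\Lambda_\ell(d)))$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$, and $\oplus$ for addition modulo two. Logarithms are natural. A state--action pair is denoted by $z=(s,a)$, and $\|f\|_\mu=\EE_{z\sim\mu}|f(z)|$. The symbols $C,C_0,C_1$ and those hidden in $O(\cdot)$ are absolute constants.

\section{Preliminaries}

\subsection{Time-Inhomogeneous Episodic MDP}

An MDP has $H$ stages, a countable state space at each stage, $A\ge2$ actions, transition kernels $P_h$ and deterministic rewards $r_h\ge0$. The rewards along any trajectory sum to at most one. Each episode starts from an independent draw of a fixed initial distribution, and the learner observes the states and rewards of its own trajectory. For a function $f$ on state--action pairs, let
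\[
V_f(s)=\max_af(s,a),\qquad \cT_hf(z)=r_h(z)+\EE_{s'\sim P_h(\cdot|z)}V_f(s').
\]
The optimal value functions satisfy $Q^*_{H+1}=0$, $Q_h^*=\cT_hQ^*_{h+1}$ and $V_h^*=V_{Q_h^*}$. A policy is $\epsilon$-optimal if its expected total reward is at least $\EE V_1^*(s_1)-\epsilon$.

\subsection{Function Classes and Oracles}

Each class $\cF_h$ consists of at most $N$ functions with values in $[0,1]$, and $\cF_{H+1}=\{0\}$. Each function carries a distinct \emph{name} from a totally ordered set, which one may think of as its parameter.

\begin{assumption}[Bellman completeness]\label{ass:bc}
For all $h\in[H]$ and $f\in\cF_{h+1}$, we have $\cT_hf\in\cF_h$.
\end{assumption}

This implies \emph{realizability}, that is, $Q_h^*\in\cF_h$ for all $h$.

\begin{definition}[Eluder dimension, \citealp{russo}]\label{def:eluder}
A sequence $z_1,\dots,z_t$ is an \emph{eluder sequence} for $\cF_h$ at scale $\alpha>0$ if every $i\in[t]$ has a \emph{witness pair} $f,f'\in\cF_h$ with
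\[
|f(z_i)-f'(z_i)|>\alpha,\qquad \sum_{j<i}\big(f(z_j)-f'(z_j)\big)^2\le\alpha^2 .
\]
The classes have eluder dimension at most $d$ if no eluder sequence, at any stage or scale, is longer than $d$.
\end{definition}

\begin{definition}[Optimization oracle]\label{def:oracle}
A \emph{query} has outer variables $f_1,\dots,f_p$ with $p\ge1$ and inner variables $g_1,\dots,g_q$ with $q\ge0$. Each variable is assigned a stage and ranges over the class of that stage. The \emph{trace} of a function consists of its name and its values $f(s,a)$, for all actions $a$ and all states $s$ observed so far at its stage. The query also has an objective $\Phi$, which is an arbitrary real function of the traces of the variables. The oracle returns
\[
\operatorname*{argmin}_{f_1,\dots,f_p}\ \max_{g_1,\dots,g_q}\ \Phi(f_1,\dots,f_p,g_1,\dots,g_q),
\]
with ties broken lexicographically by name. The \emph{cost} of the query is $p+q$. Its \emph{run length} is the largest number of consecutive stages that all carry a variable.

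An \emph{$\ell$-learner} is a randomized algorithm that knows $H,A,d,N$ and accesses the classes only through queries of run length at most $\ell$. It may query at any time, also during an episode, and may evaluate returned functions anywhere for free. Its \emph{oracle cost} is the total cost of its queries.
\end{definition}

\begin{remark}
The weighted regressions of MQL-UCB are queries with one variable. Its uncertainty measure, a supremum over pairs in $\cF_h$, is a query with two variables at one stage. So MQL-UCB is a $1$-learner. Constraints can be encoded in $\Phi$, so the planning step of GOLF is one query of run length $H$, with an inner variable at each stage. A query over any $\ell$ stages has run length at most $\ell$. So does a query over all stages except every $(\ell+1)$-th.
\end{remark}

\section{Algorithm and Key Techniques}

Our algorithm, Recursive Block Optimism (RBO), is built on the procedure \textsc{Estimate} in Algorithm~\ref{alg}. The procedure receives a roll-in policy under which the stage-$h$ pair has law $\mu$, and it approximates $Q_h^*$ in the norm $\|\cdot\|_\mu$.

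For $h=1,\dots,H$, RBO lets $\mu_h$ be the law obtained by following $\hat\pi_1,\dots,\hat\pi_{h-1}$ and then a uniform action. It takes $\hat\pi_h$ to be greedy for the output of $\textsc{Estimate}(h,\mu_h,\epsilon/(AH))$. The result $\hat\pi$ is a deterministic Markov policy.

\subsection{Recursion over Blocks}

We process the horizon in blocks of $k$ stages. What is known about the stages after a block is summarized by a confidence set $\cC$ for the optimal value function at the next stage. Its upper envelopes are
\[
U_\cC(z)=\max_{f\in\cC}f(z),\qquad G_\cC(s)=\max_aU_\cC(s,a).
\]
The set $\cC$ is always defined by constraints at observed states. So one single-variable query gives $G_\cC(s)$ and a maximizing action at an observed state $s$.

\begin{definition}[Block solver]\label{def:solver}
Let $h'=\min\{h+k,H+1\}$ and $\cC\subseteq\cF_{h'}$. A block solver $\textsc{Solve}(h,\mu,\cC,\eta)$ returns a function $\hat Q$ with values in $[0,1]$ and a policy $\pi$ for stages $h+1,\dots,h'-1$, which may depend on the history from stage $h$ on. If $Q^*_{h'}\in\cC$, then with probability at least $1-\delta'$,
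\begin{equation}\label{eq:contract}
\|\hat Q-Q_h^*\|_\mu\le\EE_{\mu,\pi}\big[G_\cC(s_{h'})-V^*_{h'}(s_{h'})\big]+\eta .
\end{equation}
\end{definition}

Thus either $\hat Q$ is accurate, or $\pi$ leads to states where $\cC$ is too optimistic. In the second case we learn $Q^*_{h'}$ at those states recursively and shrink $\cC$. As in the rare-switching analysis of \citet{zhao}, the eluder dimension limits the number of such updates, with only logarithmic dependence on the accuracy. Each level of the recursion therefore costs a polynomial factor, and there are $\lceil H/k\rceil$ levels.

\begin{algorithm}[t]
\caption{$\textsc{Estimate}(h,\mu,\eta)$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Block length $k$, round limit $J$, confidence level $\delta'$.
\IF{$h+k>H$}
\RETURN the function output by $\textsc{Solve}(h,\mu,\{0\},\eta)$.
\ENDIF
\STATE $\eta'\gets\eta/(16J)$, \ $m\gets\lceil2\log(4/\delta')/\eta'^2\rceil$, \ $\cC_1\gets\cF_{h+k}$.
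\FOR{$j=1,\dots,J$}
\STATE $(\hat Q^j,\pi^j)\gets\textsc{Solve}(h,\mu,\cC_j,\eta/4)$.
\STATE Let $\mu^j$ be the law of $z_{h+k}$ under $\mu$, then $\pi^j$, then the action maximizing $U_{\cC_j}$.
\STATE $\hat q^j\gets\textsc{Estimate}(h+k,\mu^j,\eta')$.
\STATE Draw a batch $Z_j$ of $m$ fresh pairs from $\mu^j$, and let $\hat\EE_j$ denote its average.
\IF{$\hat\EE_j[U_{\cC_j}-\hat q^j]\le\eta/2$}
\RETURN $\hat Q^j$.
\ENDIF
\STATE $\cC_{j+1}\gets\{f\in\cC_j:\hat\EE_j|f-\hat q^j|\le2\eta'\}$. Leave the loop if this set is empty.
\ENDFOR
\RETURN the zero function.
\end{algorithmic}
\end{algorithm}

We use two solvers. In describing them we renumber the stages of the block as $1,\dots,k$, so that $\cC\subseteq\cF_{k+1}$. The last block may be shorter than the others.

\subsection{Joint Optimization within a Block}\label{sec:joint}

The first solver runs GOLF \citep{jin} inside the block, with optimism at the observed starting pair. Let $\iota=\log(2kN^2/\delta')$ and $T=\lceil100k^2d\iota/\eta^2\rceil$. Before episode $t\in[T]$, define
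\[
\mathcal L_i^t(f,f')=\sum_{\tau<t}\big(f(z_i^\tau)-r_i^\tau-V_{f'}(s_{i+1}^\tau)\big)^2 .
\]
Let $\cD_t$ be the set of chains $(f_1,\dots,f_{k+1})\in\cF_1\times\dots\times\cF_k\times\cC$ such that
\[
\mathcal L_i^t(f_i,f_{i+1})\le\mathcal L_i^t(g,f_{i+1})+\iota\qquad\text{for all }i\in[k],\ g\in\cF_i .
\]
The policy $\pi^t$ of episode $t$ observes $z_1\sim\mu$, picks the chain in $\cD_t$ that maximizes $f_1(z_1)$, and acts greedily for this chain. This takes one query of run length at most $k+1$. With $U^t(z)=\max_{\cD_t}f_1(z)$, the solver returns $\hat Q=\frac1T\sum_tU^t$ and the uniform mixture of $\pi^1,\dots,\pi^T$.

\subsection{Single-Stage Optimization within a Block}\label{sec:single}

The second solver replaces joint optimization by $A^{O(k)}$ episodes with uniform actions. It maintains functions $W_i^t(x_i)\in[0,2]$ of the history $x_i=(z_1,\dots,z_i)$, starting from $W_i^1=0$. For $i<k$, let $a^t(x_i,s_{i+1})$ maximize $W_{i+1}^t(x_i,s_{i+1},\cdot)$, and define the residual
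\[
\Delta_i^t=r_i+W^t_{i+1}\big(x_i,s_{i+1},a^t(x_i,s_{i+1})\big)-W_i^t(x_i).
\]
For $i=k$, the middle term is $G_\cC(s_{k+1})$.

Let $T=\lceil64A^{2k}/\eta^2\rceil$. In iteration $t\in[T]$, draw $\lceil CA^{2k}\eta^{-2}\log(2kTN/\delta')\rceil$ fresh trajectories with $z_1\sim\mu$ and uniform actions afterwards. For each $i\in[k]$, one single-variable query finds the function $f_i^t\in\cF_i$ that maximizes the sample average of $\ind\{f(z_i)>W_i^t(x_i)\}\Delta_i^t$. Set
\[
\xi_i^t(x_i)=\ind\{f_i^t(z_i)>W_i^t(x_i)\},\qquad
\zeta_1^t=\tfrac12,\qquad
\zeta_{i+1}^t(x_{i+1})=\xi_i^t(x_i)\,\ind\{a_{i+1}=a^t(x_i,s_{i+1})\},
\]
and update
\[
W_i^{t+1}=\mathrm{clip}_{[0,2]}\Big(W_i^t+\frac2{\sqrt T}\big(\xi_i^t-\zeta_i^t\big)\Big).
\]
The iterates are stored implicitly. They are evaluated on a given history by replaying the updates along its prefixes.

The solver returns $\hat Q=\min\{1,\frac1T\sum_tW_1^t\}$ and the following policy $\pi$. At $(x_i,s_{i+1})$, it draws $t$ uniformly from $\{t:\xi_i^t(x_i)=1\}$ and plays $a^t(x_i,s_{i+1})$. If this set is empty, it plays a fixed action.

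\subsection{Hiding an Inconsistency in One Stage}

The lower bound rests on the following observation. Suppose that each of two actions multiplies the value of a state by either $1$ or $\rho<1$. In the \emph{normal} mode, a random one of the two actions has factor $1$. In the \emph{broken} mode, both actions have the same random factor. The backup has factor $1$ in the first mode and $(1+\rho)/2$ in the second. Yet the factor of the action actually taken has the same law in both. If no state is visited twice, the values at later stages do not reveal the mode.

In our hard instances, $Q^*$ decays geometrically from block to block along every trajectory the learner can find. The classes contain exponentially many decoys that imitate this decay. A decoy cannot be an exact Bellman chain, because we need its values at each stage to lie within a polynomial ratio to keep the eluder dimension small. We therefore cut each decoy at one random stage in every other block, and we hide each cut by the broken mode. Any query of short run length misses all the cuts of exponentially many decoys, and it cannot distinguish $Q^*$ from those.

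\section{Main Results}

\begin{theorem}[Upper bound]\label{thm:upper}
Suppose that Assumption~\ref{ass:bc} holds and the eluder dimension is at most $d\ge1$. Let $\ell\in[H]$, $\epsilon,\delta\in(0,1)$ and $D=dH\log(4AH/(\epsilon\delta))$. With a suitable solver and parameters, RBO is an $\ell$-learner that returns an $\epsilon$-optimal policy with probability at least $1-\delta$. Its number of episodes, its oracle cost, and the oracle cost of executing its output are at most
\[
\poly(D,A,\log N,1/\epsilon)\cdot\exp\big(C\Lambda_\ell(D)\big).
\]
The bound with exponent $C\sqrt{H\log A\log D}$ requires only realizability and single-variable queries.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
There is a constant $C_0$ such that the following holds. Let $A\ge4$, $\ell\in[H]$, $d\ge(C_0AH)^6$ and $C_0H\le\log N\le\sqrt d$. Consider any $\ell$-learner that plays $K$ episodes with oracle cost at most $M$, where
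\[
K\le\frac1d\exp\Big(\frac{\Lambda_\ell(d)}{24}\Big),\qquad M\le N^{1/4}.
\]
There are an MDP with $V_1^*\equiv1$ and Bellman complete classes of size at most $N$ and eluder dimension at most $d$ on which, with probability at least $0.9$, the learner receives no reward in any episode. In particular, its expected regret is at least $0.9K$.
\end{theorem}

Let $\mathrm{Cost}_\ell$ be the smallest bound on episodes plus oracle cost with which an $\ell$-learner can find a $1/4$-optimal policy with probability $3/4$ and execute it once. The learner must do so on every Bellman complete instance with parameters $H,A,d$ and $N=\lfloor e^{\sqrt d}\rfloor$.

\begin{corollary}\label{cor}
For $A\ge4$, $d\ge(C_0AH)^6$ and every $\ell\in[H]$,
\[
d^{-1}e^{\Lambda_\ell(d)/24}\le\mathrm{Cost}_\ell\le d^Ce^{C\Lambda_\ell(d)} .
\]
\end{corollary}

\begin{proof}
In this range $D\le d^2$, so Theorem~\ref{thm:upper} gives the upper bound. A successful learner earns expected reward at least $9/16$ in its last episode. Since $\Lambda_\ell(d)\le H\log d\le\log N$, a smaller cost than the stated one would contradict Theorem~\ref{thm:lower}.
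\end{proof}

\begin{remark}
Let $A$ be constant and let $d$ be a large enough polynomial in $H$. Then the cost is polynomial if and only if $\ell=\Omega(H)$. For all $\ell\le\sqrt{H\log H}$ it is $\exp(\Theta(\sqrt{H\log H}))$. In this range, neither joint optimization nor Bellman completeness improves the order of the exponent obtained from single-stage queries and realizability. For larger $\ell$ the cost is $H^{\Theta(H/\ell)}$. In particular, if every query omits $g\le\sqrt{H/\log H}$ evenly spaced stages, the cost is at least $H^{\Omega(g)-O(1)}$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:lower} shows that the assumption of \citet{zhao} cannot be weakened to Bellman completeness by any change of weights, losses or bonuses within Definition~\ref{def:oracle}. The theorem concerns black-box access to the classes at observed states. It does not apply to learners with a simulator, or to algorithms that exploit an explicit representation, such as that of \citet{fan}.
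\end{remark}

\section{Conclusion and Future Work}

We determined, up to a constant in the exponent, how the cost of learning under Bellman completeness and bounded eluder dimension depends on the stages that can be optimized jointly. The longest run of consecutive stages decides the cost, and polynomial cost requires a run that covers a constant fraction of the episode. We leave open the exponent when $A$ is much larger than $d$, whether least-squares and width queries alone attain the single-stage bound, and whether resets make non-consecutive stages useful.

\appendix

\section{Additional Related Work}\label{app:related}

\subsection{Oracle Efficiency in RL}
Optimism over whole chains of value functions underlies OLIVE \citep{jiang}, ELEANOR \citep{zanette} and GOLF. \citet{dann} showed that OLIVE cannot be implemented efficiently with standard oracles unless $\mathrm{P}=\mathrm{NP}$, which is a statement about one algorithm. \citet{gmr} proved, under a cryptographic assumption, that a regression oracle does not suffice for block MDPs. \citet{rf} studied which oracles are necessary and sufficient in that setting. Those works do not assume bounded eluder dimension. \citet{hazan} proved lower bounds polynomial in the class size for online learning with optimization oracles.

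\subsection{RL under Realizability Alone}
Making the optimal value decay along every discoverable trajectory is the device behind the lower bounds of \citet{was,wsg} and \citet{kane}. The last two organize the decay in rounds, as we do. \citet{kane} also give an $\exp(\tilde O(\sqrt H))$ algorithm for linear optimal values with deterministic transitions, and nearly matching conditional hardness. These results do not assume Bellman completeness. Our construction has to reconcile the decay with completeness and small eluder dimension, which together make the problem statistically easy.

\subsection{Sources of the Techniques}
Testing an estimate and recursing where the test fails appears in \citet{dann}, \citet{du} and \citet{mfr}, under deterministic dynamics or resets. Our single-stage solver applies online gradient descent \citep{zink} to a penalized form of the linear program of an MDP, with threshold tests in the spirit of multicalibration \citep{hebert}. Lemma~\ref{lem:stable} combines the sampling argument of \citet{clarkson} with sample compression \citep{lw}. Its treatment of several inner variables was suggested by the coding lemma of \citet{ppz}.

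\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{Guarantees of the Block Solvers}
The next two lemmas are proved in Appendix~\ref{app:upperlemmas}.

\begin{lemma}\label{lem:joint}
Under Assumption~\ref{ass:bc} and eluder dimension at most $d$, the procedure of Section~\ref{sec:joint} is a block solver.
\end{lemma}

\begin{lemma}\label{lem:single}
Under realizability, the procedure of Section~\ref{sec:single} is a block solver.
\end{lemma}

\subsection{Parameters and High Probability Event}
Let $B=\lceil H/k\rceil$, $J=\lceil C_1D^2\rceil$ and $\delta'=\delta/(4HJ^B)$. The recursion has at most $B$ levels, so every accuracy parameter that occurs is at least
\[
\eta_{\min}=\frac{\epsilon}{AH(16J)^B}.
\]
Every batch size $m$ therefore satisfies $d\log(Jm)=O(D\log J)$. We choose $C_1$ so large that
\begin{equation}\label{eq:J}
J\ge1+d+2d\log(Jm)
\end{equation}
in every call.

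Let $\mathcal E$ be the event that the following hold throughout the run of RBO.
\begin{itemize}
\item Every solver call with $Q^*_{h'}\in\cC$ satisfies \eqref{eq:contract}.
\item In every round, the averages $\hat\EE_j|Q^*_{h+k}-\hat q^j|$ and $\hat\EE_j[U_{\cC_j}-\hat q^j]$ are within $\eta'$ of their means under $\mu^j$.
\end{itemize}
There are at most $2HJ^B$ solver calls and at most $2HJ^B$ batches. Each fails with conditional probability at most $\delta'$, by Definition~\ref{def:solver} or by Hoeffding's inequality. Hence $\Pr(\mathcal E)\ge1-\delta$.

\subsection{Correctness of the Recursion}

\begin{lemma}\label{lem:rec}
On $\mathcal E$, every call $\textsc{Estimate}(h,\mu,\eta)$ returns $\hat Q$ with $\|\hat Q-Q_h^*\|_\mu\le\eta$.
\end{lemma}

\begin{proof}
We use backward induction on $h$. If $h+k>H$, the claim is \eqref{eq:contract} with $G_\cC=V^*_{H+1}=0$. Otherwise write $q^*=Q^*_{h+k}$. By induction $\|\hat q^j-q^*\|_{\mu^j}\le\eta'$. So $\hat\EE_j|q^*-\hat q^j|\le2\eta'$, and $q^*\in\cC_j$ in every round.

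Suppose that the call returns in round $j$. For $(s,a)$ in the support of $\mu^j$ we have $G_{\cC_j}(s)-V^*_{h+k}(s)\le U_{\cC_j}(s,a)-q^*(s,a)$. Then \eqref{eq:contract} gives
\[
\|\hat Q^j-Q_h^*\|_\mu\le\EE_{\mu^j}[U_{\cC_j}-q^*]+\frac\eta4\le\frac\eta2+2\eta'+\frac\eta4\le\eta .
\]

It remains to show that some round returns. Suppose that none does. Let $\beta=m\eta/4\ge1$ and $w_j(z)=\max_{f\in\cC_j}|f(z)-q^*(z)|$. The failed test of round $j$ implies
\[
\sum_{z\in Z_j}w_j(z)>m(\eta/2-2\eta')>\beta .
\]
From each batch keep the shortest prefix on which the sum of $w_j$ exceeds $\beta$, and concatenate these prefixes.

For a kept point $z$ of batch $j$, let $f\in\cC_j$ attain $w_j(z)$. The sum of $|f-q^*|$ over the earlier batches is at most $4Jm\eta'=\beta$. Its sum over the earlier kept points of batch $j$ is also at most $\beta$, because $|f-q^*|\le w_j$. By Lemma~\ref{lem:count} with $p=1$, at most $(2\beta/\alpha+1)d$ kept points have width $w_j(z)>\alpha$. There are at most $Jm$ kept points, so integrating over $\alpha$ gives
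\[
J\beta<1+\int_{1/(Jm)}^1\Big(\frac{2\beta}\alpha+1\Big)d\,\mathrm d\alpha\le1+d+2\beta d\log(Jm).
\]
Since $\beta\ge1$, this contradicts \eqref{eq:J}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\hat Q_h$ be the estimate that defines $\hat\pi_h$. At every state, $V_h^*(s)-Q_h^*(s,\hat\pi_h(s))\le\sum_a|\hat Q_h-Q_h^*|(s,a)$. On $\mathcal E$, Lemma~\ref{lem:rec} bounds the suboptimality of $\hat\pi$ by
\[
\sum_{h=1}^H\EE_{\hat\pi}\big[V_h^*(s_h)-Q_h^*(s_h,\hat\pi_h(s_h))\big]\le\sum_{h=1}^HA\|\hat Q_h-Q_h^*\|_{\mu_h}\le\epsilon .
\]

There are at most $4HJ^B$ solver calls and batches, each with accuracy at least $\eta_{\min}$. Up to a factor $\poly(D,A,\log N,1/\epsilon)$, the number of episodes is therefore $D^{O(H/k)}$ with the joint solver and $A^{O(k)}D^{O(H/k)}$ with the single-stage solver. Executing a roll-in takes $O(H)$ queries, and evaluating an estimate at a pair takes at most $T$ queries. Each query costs $O(H)$. The oracle costs thus obey bounds of the same form.

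For $\ell\ge2$, the joint solver with $k=\ell-1$ gives the exponent $O((H/\ell)\log D)$. For every $\ell$, the single-stage solver with $k=\lceil\sqrt{H\log D/\log A}\rceil$ gives the exponent $O(\sqrt{H\log A\log D})$, with the rounding absorbed in $\poly(A)$. For $\ell=1$, the exponent $O(H\log D)$ comes from the single-stage solver with $k=1$. Taking the best available choice proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Construction of the Hard Instances}

\paragraph{Parameters.}
Write $\Lambda=\Lambda_\ell(d)$ and set
\[
k=\max\Big\{\ell+1,\Big\lceil\sqrt{\tfrac{H\log d}{\log A}}\Big\rceil\Big\},\quad
B=\Big\lfloor\frac{H-1}k\Big\rfloor,\quad n=Bk,\quad \Gamma=d^{1/12},\quad A'=\lfloor A/2\rfloor .
\]
We have $A'\ge A^{1/3}$, $k\log A\ge\Lambda$, $(H/k)\log d\ge\Lambda/2$ and $B\ge H/k-1$. The bound on $K$ then gives
\begin{equation}\label{eq:params}
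(A')^k\ge e^{\Lambda/3}\ge Kd,\qquad \Gamma^B\ge e^{\Lambda/24}d^{-1/12}\ge Kd^{11/12}.
\end{equation}
We may assume $K,M\ge1$, so that $B\ge11$. For large $C_0$ we also have $\Gamma\ge2$. Let
\[
\rho=1-\frac1{2n},\qquad\kappa=\frac{1+\rho}2=1-\frac1{4n},\qquad L=\lfloor N/H^2\rfloor .
\]
Block $b\in[B]$ consists of stages $(b-1)k+1,\dots,bk$, and $b(h)$ is the block of stage $h\le n$. Let $\cO$ be the collection of sets that consist of exactly one stage $o_j$ from each even-numbered block $j$. Then $|\cO|\le k^B\le2^H$. Since $k>\ell$, a query of run length at most $\ell$ omits a stage of every block. So it has no variable at any stage of some $O\in\cO$.

\paragraph{The first $n$ stages.}
An action is a pair $(a',a'')\in[A']\times\{0,1\}$. If $A$ is odd, the remaining action is identified with one of these.

A state at stage $h\le n$ is a pair $s=(p,x)$ of a \emph{parent} $p$ and a bit $x$. At stage $1$, the parent is a uniformly random \emph{tag} in $[A^{2n}]$. At later stages, it is the preceding state--action pair. Each bit is drawn uniformly and independently. Thus a pair $z$ determines its whole path. A parent has at most $2A$ state--action pairs directly below it, and a stage has at most $A^{4n}$ pairs.

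\paragraph{Families of functions.}
A \emph{family} is specified by a set $O\in\cO\cup\{\emptyset\}$ of \emph{breaks} and by the following independent uniform variables: a correct action $w(s)\in[A']$ for each state, a bit $\omega(p)$ for each parent, and a number $u\in[0,1]$.

A step at stage $h$ from $s=(p,x)$ with action $(a',a'')$ \emph{deviates} if $a'\ne w(s)$. Its \emph{toll} is
\[
\omega(p)\oplus x\oplus a''\quad\text{if }h\notin O,\qquad\qquad\omega(p)\oplus x\quad\text{if }h\in O .
\]
For a pair $z$ at stage $h$, let $c(z)$ be the sum of the $h$ tolls on its path. Let $\phi_j(z)$ be the number of blocks $b$ such that $b<j$ or the path of $z$ deviates in block $b$. Define
\[
g_h^j(z)=\rho^{c(z)}\,\Gamma^{-\phi_j(z)},\qquad j\in[B].
\]
Let $j(h)$ be the block of the last break at or before stage $h$, and let $j(h)=1$ if there is none. The members of the family at stage $h$ are
\begin{itemize}
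\item the \emph{leader} $g_h^{j(h)}$, with name $(u,0,0)$;
\item the \emph{shadows} $\kappa^eg_h^j$, with name $(u,j,e)$, for even $j$ with $b(h)\le j\le B$ and integers $1\le e\le n-h$.
\end{itemize}
There are at most $n^2$ members per stage, and their list of names does not depend on $O$.

\paragraph{The instance.}
Draw $L-1$ independent \emph{decoy} families $X_1,\dots,X_{L-1}$, each with $O$ uniform on $\cO$. Draw an independent \emph{planted} family $X^*$ with $O=\emptyset$. For $h\le n$, let $\cF_h$ consist of the stage-$h$ members of these $L$ families, so that $|\cF_h|\le N$.

From a pair $z$ at stage $n$, the MDP moves to the state \textsf{win} with probability $g_n^1(z)$, computed in the planted family. Otherwise it moves to \textsf{lose}. Both states are absorbing. The only nonzero reward is $1$, received at \textsf{win} at stage $H$. For $n<h\le H$, the class $\cF_h$ contains only the indicator of \textsf{win}.

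The following two lemmas are proved in Appendix~\ref{app:lowerlemmas}.

\begin{lemma}\label{lem:complete}
The classes are Bellman complete, $Q_h^*$ is the leader of $X^*$ for $h\le n$, and $V_1^*\equiv1$.
\end{lemma}

\begin{lemma}\label{lem:eluder}
With probability at least $0.99$, the classes have eluder dimension at most $d$.
\end{lemma}

\subsection{Comparison with a Reference Run}

We regard the learner as defined on every sequence of answers, and we force it always to respect its budgets and its run length. In the \emph{reference run}, every episode ends in \textsf{lose} and the oracle uses only $X_1,\dots,X_{L-1}$ at the first $n$ stages. This run is independent of $X^*$. A further family \emph{affects} the reference run if adding it to the classes changes the answer to at least one query of that run.

The next lemma, also proved in Appendix~\ref{app:lowerlemmas}, uses only that the decoys are i.i.d.

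\begin{lemma}\label{lem:stable}
An independent decoy $X_L$ affects the reference run with probability $O(M^2\log N/L)$.
\end{lemma}

Call the reference run \emph{typical} if its episodes have distinct tags and each episode deviates from the correct actions of $X^*$ in every block.

\begin{lemma}\label{lem:couple}
For each $O\in\cO$, there is a random family $X^O$ with the following properties. It has the law of a decoy conditioned to have break set $O$. It is independent of the reference run and $X_1,\dots,X_{L-1}$ jointly. If the reference run is typical, then at every stage outside $O$ the members of $X^O$ and $X^*$ have the same traces on the states of that run.
\end{lemma}

\begin{proof}
Condition on the reference run and on $X_1,\dots,X_{L-1}$. Give $X^O$ the same $w$, $u$ and $\omega$ as $X^*$, with one change. If the tags are distinct, then for each state $(p,x)$ visited at a stage in $O$, replace $\omega(p)$ by $\omega(p)\oplus a''$, where $(a',a'')$ is the action taken there. Distinct tags ensure that each parent occurs at most once, so this is well defined. Flipping a fixed set of bits preserves their uniform law, which proves the first two properties.

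Now suppose that the run is typical. Every step actually taken has the same toll in the two families. At a visited state $s$ of a stage $h\notin O$, every action also has the same toll in both. So $c(s,a)$ and all $\phi_j(s,a)$ agree, and hence the shadows agree at $(s,a)$.

The leaders are $g_h^{j(h)}$ and $g_h^1$. The path to $s$ has completed every block before $j(h)\le b(h)$ and has deviated in each of them. Therefore $\phi_{j(h)}(s,a)=\phi_1(s,a)$, and the leaders agree as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Couple the true run and the reference run by using the same learner randomness, tags and bits. Use an independent uniform variable in each episode to decide the transition at stage $n$ of the true MDP. The two runs coincide, and the learner earns nothing, unless one of the following happens.

\emph{The reference run is not typical.} By \eqref{eq:params}, $K\le A^n/d$, so two tags coincide with probability at most $d^{-2}$. The correct actions of $X^*$ are independent of the run. So some episode follows them through a whole block with probability at most $KB(A')^{-k}\le H/d$.

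\emph{It is typical, and one of its episodes would end in \textsf{win}.} On a typical run, each episode has winning probability at most $\Gamma^{-B}$. The total is at most $K\Gamma^{-B}\le d^{-11/12}$.

\emph{It is typical, and $X^*$ affects it.} A query whose answer changes avoids some $O\in\cO$. The names in an answer depend only on traces, so $X^O$ affects the run too. By Lemmas~\ref{lem:couple} and~\ref{lem:stable}, this case has probability at most
\[
\sum_{O\in\cO}\Pr(X^O\text{ affects the run})=|\cO|\Pr(X_L\text{ affects the run})=O\Big(\frac{2^HH^2\log N}{\sqrt N}\Big).
\]

For large $C_0$, these probabilities sum to at most $0.05$. Conditional on the event of Lemma~\ref{lem:eluder}, the learner thus earns a reward with probability at most $0.05/0.99<0.1$. Some instance in that event satisfies the same bound. By Lemma~\ref{lem:complete}, it has all the stated properties.
\end{proof}

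\section{Proof of Lemmas in Appendix~\ref{app:upper}}\label{app:upperlemmas}

Write $G=G_\cC$ and $R=r_1+\dots+r_k$, and assume $Q^*_{k+1}\in\cC$. Every policy satisfies $\EE_{\mu,\pi}[R+V^*_{k+1}]\le\EE_\mu Q_1^*$. To prove \eqref{eq:contract}, it is therefore enough to show that
\begin{equation}\label{eq:enough}
\EE_\mu Q_1^*+\|\hat Q-Q_1^*\|_\mu\le\EE_{\mu,\pi}[R+G]+\eta .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:joint}}

\begin{proof}
The argument follows \citet{jin}. Fix $i\in[k]$ and $(f,f')\in\cF_i\times\cF_{i+1}$, and put
\[
e_\tau=(f-\cT_if')(z_i^\tau),\qquad\sigma_\tau=r_i^\tau+V_{f'}(s_{i+1}^\tau)-\cT_if'(z_i^\tau).
\]
Given the past and $z_i^\tau$, the noise $\sigma_\tau$ has mean zero and lies in an interval of length one. By Hoeffding's lemma, $\exp(\sum_{\tau<t}(2e_\tau\sigma_\tau-e_\tau^2/2))$ is a supermartingale. Ville's inequality and a union bound show that, with probability at least $1-\delta'/2$, for all $i,f,f',t$,
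\begin{equation}\label{eq:ls}
\mathcal L_i^t(f,f')-\mathcal L_i^t(\cT_if',f')=\sum_{\tau<t}(e_\tau^2-2e_\tau\sigma_\tau)\ge\frac12\sum_{\tau<t}e_\tau^2-\iota .
\end{equation}
Taking $f'=Q^*_{i+1}$ shows that the optimal chain lies in every $\cD_t$, so $U^t\ge Q_1^*$. (Off this event, an empty $\cD_t$ is replaced by $\cD_1$.)

Let $f^t$ be the chain used in episode $t$, and let $e_i^t=f_i^t-\cT_if^t_{i+1}$. By completeness we may take $g=\cT_if^t_{i+1}$ in the definition of $\cD_t$. Then \eqref{eq:ls} gives $\sum_{\tau<t}e_i^t(z_i^\tau)^2\le4\iota$. Lemma~\ref{lem:count} with $p=2$ yields
\[
\sum_{t=1}^T|e_i^t(z_i^t)|\le\int_0^1\min\Big\{T,\Big(\frac{4\iota}{\alpha^2}+1\Big)d\Big\}\,\mathrm d\alpha\le d+4\sqrt{\iota dT}.
\]

Let $Y_t=\sum_ie_i^t(z_i^t)\in[-k,k]$. The actions after the first are greedy for $f^t$, and $V_{f^t_{k+1}}\le G$. By telescoping, the mean of $Y_t$ given the earlier episodes is at least $\EE_\mu U^t-\EE_{\mu,\pi^t}[R+G]$. The Azuma--Hoeffding inequality gives, except with further probability $\delta'/2$,
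\[
\EE_\mu\hat Q-\EE_{\mu,\pi}[R+G]\le\frac kT\Big(d+4\sqrt{\iota dT}+\sqrt{2\iota T}\Big)\le\eta .
\]
Since $\hat Q\ge Q_1^*$, this is \eqref{eq:enough}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:single}}

\begin{proof}
Let $\EE$ refer to a fresh trajectory with $z_1\sim\mu$ and uniform later actions, with all iterates held fixed. For functions $W=(W_1,\dots,W_k)$ of the histories, define
\[
\Psi_t(W)=\EE W_1+\sum_{i=1}^k2A^{i-1}\,\EE\Big[\xi_i^t(x_i)\Big(r_i+W_{i+1}\big(x_i,s_{i+1},a^t(x_i,s_{i+1})\big)-W_i(x_i)\Big)\Big],
\]
where the term $W_{k+1}$ stands for $G(s_{k+1})$. We bound the average of $\Psi_t(W^t)$ from both sides, using $\sum_i2A^{i-1}\le2A^k$.

\emph{Upper bound.} For $i<k$ the action $a_{i+1}$ is uniform, so $\EE[\xi_i^tW_{i+1}(x_i,s_{i+1},a^t)]=A\,\EE[\zeta_{i+1}^tW_{i+1}]$. Up to a term that does not depend on $W$,
\[
\Psi_t(W)=\sum_{i=1}^k2A^{i-1}\,\EE\big[(\zeta_i^t-\xi_i^t)W_i\big].
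\]
At each history, the update is projected gradient descent on $[0,2]$ with step $2/\sqrt T$ and gradients in $[-1,1]$. Expanding the squared distance to any $v\in[0,2]$ and telescoping gives $\sum_t(\zeta_i^t-\xi_i^t)(W_i^t-v)\le2\sqrt T$. Hence, for every $W$ with values in $[0,2]$,
\[
\frac1T\sum_t\Psi_t(W^t)\le\frac1T\sum_t\Psi_t(W)+\frac{4A^k}{\sqrt T}.
\]
Choose $W_i(x_i)=\EE_\pi[r_i+\dots+r_k+G\mid x_i]$ for the returned policy $\pi$. By the definition of $\pi$, the sum over $t$ of the $i$-th integrand in $\Psi_t(W)$ has conditional mean zero given $x_i$. Therefore
\begin{equation}\label{eq:up}
\frac1T\sum_t\Psi_t(W^t)\le\EE_{\mu,\pi}[R+G]+\frac\eta2 .
\end{equation}

\emph{Lower bound.} Each iteration uses fresh samples, $|\Delta_i^t|\le3$, and $Q_i^*\in\cF_i$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta'$, for all $i$ and $t$,
\[
\EE[\xi_i^t\Delta_i^t]\ge\EE\big[\ind\{Q_i^*>W_i^t\}\Delta_i^t\big]-\frac\eta{4A^k}.
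\]
Fix $t$, let $v_i=\EE(Q_i^*-W_i^t)_+$, and set $v_{k+1}=0$. For $i<k$, the Bellman equation gives
\[
\EE[\Delta_i^t\mid x_i]=Q_i^*(z_i)-W_i^t(x_i)-\EE\Big[V^*_{i+1}(s_{i+1})-\max_aW^t_{i+1}(x_i,s_{i+1},a)\Bigm|x_i\Big].
\]
The last integrand is at most $\sum_a(Q^*_{i+1}-W^t_{i+1})_+$. For $i=k$ it is $V^*_{k+1}-G\le0$. In both cases,
\[
\EE\big[\ind\{Q_i^*>W_i^t\}\Delta_i^t\big]\ge v_i-Av_{i+1}.
\]
With the weights $2A^{i-1}$, these bounds telescope:
\[
\Psi_t(W^t)\ge\EE W_1^t+2v_1-\frac\eta2=\EE_\mu Q_1^*+\|W_1^t-Q_1^*\|_\mu-\frac\eta2 .
\]
Average over $t$ and combine with \eqref{eq:up}. Convexity of the norm gives \eqref{eq:enough}, since truncation at $1$ can only reduce the error.
\end{proof}

\section{Proof of Lemmas in Appendix~\ref{app:lower}}\label{app:lowerlemmas}

\subsection{Proof of Lemma~\ref{lem:complete}}

\begin{proof}
Fix a family, a stage $h<n$ and a pair $z$ at that stage. At the next state $s=(z,x)$, the exponent $\phi_j$ depends on the action only through $a'$. Its minimum is $\phi_j(z)$, attained at $a'=w(s)$. The toll depends on the action only through $a''$. If $h+1\notin O$, one choice of $a''$ has toll zero. If $h+1\in O$, the toll is a uniform bit that no action can change. Hence
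\begin{equation}\label{eq:backup}
\cT_hg_{h+1}^j=\begin{cases}g_h^j,&h+1\notin O,\\ \kappa g_h^j,&h+1\in O.\end{cases}
\end{equation}
The reward at stage $h$ is zero, so $\cT_h$ commutes with positive scalars.

A shadow $\kappa^eg^j_{h+1}$ is thus mapped to $\kappa^eg_h^j$ or $\kappa^{e+1}g_h^j$, and both are shadows at stage $h$. If $h+1\notin O$, the leader is mapped to the leader. If $h+1=o_j$, the leader $g^j_{h+1}$ is mapped to $\kappa g_h^j$, which is a shadow because $j$ is even and $j\ge b(h)$.

The backup of the only member of $\cF_{n+1}$ is the planted leader $g_n^1$, and completeness at later stages is immediate. The planted family has no breaks, so \eqref{eq:backup} gives $Q_h^*=g_h^1$. Finally, every initial state has an action with no deviation and no toll, so $V_1^*\equiv1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:eluder}}

\begin{proof}
The classes after stage $n$ are singletons. Fix $h\le n$ and condition on all break sets. Call every member other than the planted leader $Q_h^*$ \emph{regular}. Call two positive numbers \emph{near} if the smaller exceeds $\kappa$ times the larger. Numbers that are not near differ by at least a $1/(4n)$ fraction of the larger one.

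\emph{Step 1: three properties of regular functions.}

(P1) The maximum and minimum of a regular function have ratio at most $2\Gamma^3$. Indeed, $\rho^{c(z)}\in[1/2,1]$, and $j-1\le\phi_j(z)\le\max\{j-1,b(h)\}$. For a shadow, $b(h)\le j$. For a decoy leader, $b(h)\le j(h)+2$, because every even block contains a break.

(P2) Two different members of one family are nowhere near. After dividing by $\rho^{c(z)}$, their values are $\kappa^e\Gamma^{-\phi_j(z)}$ and $\kappa^{e'}\Gamma^{-\phi_{j'}(z)}$, where the leader has $e=0$. If the powers of $\Gamma$ differ, the ratio of the smaller to the larger is at most $\kappa^{-n}/\Gamma\le2/3\le\kappa$. If they agree and $e\ne e'$, it is at most $\kappa$. If $e=e'$, both members are shadows, say with $j'\ge j+2$. Then $\phi_j\le j<\phi_{j'}$, so the powers of $\Gamma$ differ.

(P3) Let $Z$ be a set of $m$ pairs with distinct parents. Say that two functions \emph{collide} on $Z$ if they are near at all but at most $m/4$ points of $Z$. A given regular member $f$ collides with any fixed positive function with probability at most $e^{-m/8}$. To see this, condition on everything in its family except the bits $\omega$ of the parents of $Z$. The values $f(z)$, $z\in Z$, are then independent, and each is uniform on a set $\{v_z,\rho v_z\}$. No number is near both of these values, because $\kappa^2\ge\rho$. So each point fails to be near with probability at least $1/2$, and Hoeffding's inequality applies.

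\emph{Step 2: few functions collide.} Set
\[
m=\lceil4096n^2\Gamma^6+32\log N\rceil,\qquad q=\lceil80n\log A\rceil,\qquad P=2qn^2 .
\]
For a set $Z$ as in (P3), join two families by an edge if they have regular members that collide on $Z$. If at least $2q$ families are non-isolated, a spanning forest has at least $q$ edges. We can then list $q$ edges so that each has an endpoint that is absent from all earlier ones.

The families are independent. By (P3), a fixed such list is present with probability at most $(n^4e^{-m/8})^q$. A union bound over lists and over $Z$ bounds the probability that any such list exists by
\[
A^{4nm}\big(L^2n^4e^{-m/8}\big)^q\le A^{4nm}e^{-qm/16}\le A^{-nm},
\]
where we used $Ln^2\le N$. The sum over all stages is below $0.01$. Outside this event, (P2) shows that for every $Z$, fewer than $P$ regular functions collide with another regular function.

\emph{Step 3: eluder sequences are short.} Consider an eluder sequence at scale $\alpha$. By Definition~\ref{def:eluder}, its points are distinct and so are its unordered witness pairs. We may assume that it is longer than $2Am$. Its first $2Am$ points then contain a set $Z$ of $m$ points with distinct parents. We count the later indices. Each of their witness pairs is within $\alpha$ in $\ell_2(Z)$.

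We use the following observation. Suppose that two regular functions are within $2\alpha$ in $\ell_2(Z)$, and that one of them exceeds $\alpha/2$ somewhere. By (P1), it exceeds $\alpha/(4\Gamma^3)$ everywhere. Wherever the two are not near, they differ by at least $\alpha/(16n\Gamma^3)$. This can happen at no more than $1024n^2\Gamma^6\le m/4$ points of $Z$. So the two functions collide.
\begin{itemize}
\item If both witnesses are regular, one exceeds $\alpha$ somewhere, so they collide. There are at most $P^2$ such indices.
\item Consider witness pairs $\{Q_h^*,f\}$ with $\max f>\alpha/2$. Any two of these functions $f$ are within $2\alpha$ in $\ell_2(Z)$, so they collide. There are at most $P$ such indices.
\item Consider witness pairs $\{Q_h^*,f\}$ with $\max f\le\alpha/2$. At such an index $i$, nonnegativity forces $Q_h^*(z_i)>\alpha$. So $z_i$ contributes more than $\alpha^2/4$ to the sum in Definition~\ref{def:eluder} for every later index of this kind. There are at most four such indices.
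\end{itemize}
The length is thus at most $2Am+P^2+P+4=O(AH^2\sqrt d+H^6\log^2A)$, since $\Gamma^6=\sqrt d$ and $\log N\le\sqrt d$. This is at most $d$ when $d\ge(C_0AH)^6$ and $C_0$ is large.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stable}}

\begin{proof}
Fix the randomness of the learner and the tags and bits of the environment. We may take $M$ to be an integer, and $L\ge8M$ for large $C_0$. The \emph{value} of an outer tuple in a query is the maximum of the objective over the inner tuples. If $X_L$ affects the run, consider the first query whose answer changes.

\emph{Case 1: the new answer contains a member of $X_L$.} The run with all of $X_1,\dots,X_L$ then reaches this query and returns that member. This run returns at most $M$ functions and does not depend on the order of the $L$ i.i.d.\ families. So this case has probability at most $M/L$.

\emph{Case 2: the new answer contains only old functions.} Adding functions cannot lower the value of any outer tuple. The value of the old answer must therefore have strictly increased.

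A \emph{record} is a list of at most $M$ functions, each identified by the position of its family and its position within that family. It supplies, query by query, an outer tuple and an inner tuple. Feeding the outer tuples to the learner determines the queries, and the inner tuples then determine a \emph{recorded value} for each query. All this depends only on the families that the record mentions. There are at most $(N+1)^M$ records. The \emph{true record} lists the answers of the reference run, together with maximizing inner tuples.

Let $S\subseteq[L-1]$ contain the families mentioned by a record. A family $X$ \emph{upsets the record with $S$} if, for some query, an inner tuple available from $X$ and the families in $S$ gives the recorded outer tuple more than its recorded value. In Case 2, $X_L$ upsets the true record with $[L-1]$. Let $\theta$ be the probability of this event given $X_1,\dots,X_{L-1}$.

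Partition $[L-1]$ into $4M$ fixed groups, each of size at least $L/(8M)$. The true record and any one inner tuple together involve at most $2M$ old families, so they avoid at least half of the groups. By averaging, there is a group $I$ avoided by the true record such that a fresh decoy upsets this record with $[L-1]\setminus I$ with probability at least $\theta/2$. Yet no family in $I$ does so, because the true recorded values are maxima over all the old families.

Now fix a group $I$, a record that avoids it, and $\theta_0>0$. Condition on the families outside $I$. If a fresh decoy upsets the record with $[L-1]\setminus I$ with probability at least $\theta_0/2$, then the probability that no family in $I$ does so is at most $e^{-\theta_0L/(16M)}$. A union bound gives
\[
\Pr(\theta\ge\theta_0)\le4M(N+1)^Me^{-\theta_0L/(16M)} .
\]
The right side equals $1/L$ for some $\theta_0=O(M^2\log N/L)$. Case 2 therefore has probability at most $\EE\theta\le\theta_0+1/L$. Adding the two cases proves the lemma.
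\end{proof}

\section{Auxiliary Lemma}

The following counting bound is due to \citet{russo} for $p=2$. See \citet{liu} for the version with $p=1$.

\begin{lemma}\label{lem:count}
Let $\cF_h$ have eluder dimension at most $d$, and let $p\in\{1,2\}$. Let $z_1,z_2,\dots$ be pairs, and let each $e_t$ be a difference of two members of $\cF_h$ with $\sum_{\tau<t}|e_t(z_\tau)|^p\le\beta$. Then for every $\alpha>0$, at most $(\beta/\alpha^p+1)d$ indices $t$ satisfy $|e_t(z_t)|>\alpha$.
\end{lemma}

\begin{proof}
Take $\lfloor\beta/\alpha^p\rfloor+1$ empty lists and process these indices in order. Append $z_t$ to a list on which the sum of $|e_t|^p$ is at most $\alpha^p$. Such a list exists because the total over all lists is at most $\beta$. The $\ell_2$ norm is at most the $\ell_p$ norm, so each list is an eluder sequence at scale $\alpha$ and has at most $d$ entries.
\end{proof}

\end{document}
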